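# On the Price of Arbitrary Ignorance of Stragglers in Gradient Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ignore-straggler gradient coding lets the master stop after any number of workers and decode the exact sum of as many partial gradients as possible. We ask what this freedom costs. We consider $n$ workers, replication $c$ with $1\ll c\ll n$, and messages whose length is a constant multiple of that of a gradient. A fixed fraction $\gamma$ of the workers are enduring stragglers placed by an adversary, and the others respond in random order. Suppose that one code serves the $h+1$ stopping points $q_0n,2q_0n,\ldots,2^hq_0n$, and measure its loss against the guarantee of a code tuned to each point. We prove that asymptotically the best ratio lies between $(1-\gamma)(1+h/2)$ and $1+h/2$. The lower bound covers every data placement, all linear codes, and all nonlinear codes over finite fields. The upper bound comes from a new scheme, layered gradient coding. When all stragglers are adversarial, this scheme keeps the ratio $1+h/2$, whereas we prove that conventional codes, in which a worker uploads one weighted sum of gradients, pay exactly $2^h$.**

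## I. Introduction

In distributed training, workers evaluate gradients on partitions of a dataset and a master adds them up, so a few slow workers can hold back every step. Gradient coding (GC) stores each partition on $c$ workers and recovers the full sum despite $c-1$ stragglers [1]. Su, Sukhnandan, and Li [2] asked for more flexibility. In their ignore-straggler gradient coding (IS-GC), the code is fixed once. In each step the master stops whenever it likes and decodes a partial sum $\sum_{\omega\in I}g_\omega$ with $I$ as large as possible.

If workers respond in a uniformly random order and $c\mid n$, this flexibility is free. Fractional repetition (FR) replicates data evenly and recovers every partition held by a responding worker, so it is optimal at all stopping points. However, IS-GC is partly motivated by workers that are consistently slow, and its experiments report an enduring straggler. With $\gamma n\gg c$ badly placed enduring stragglers, both FR and cyclic repetition lose about a $\gamma$ fraction of the gradients, as if there were no replication.

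A code tuned to one stopping point does much better. If the master waits for $qn$ workers and each message is as long as $m$ gradients, the lost fraction can be reduced to
$$(1+o(1))\,\frac{\ln\frac1{1-\gamma}}{c\,m\,q}. \tag{1}$$
We show that no code improves on (1) by more than a factor $1-\gamma$. Can a single code achieve (1) for all $q$?

In this paper, we prove that it cannot. We call the largest ratio between the loss of a code and (1), over a set of stopping points, the *price* of the code. Table I gives the optimal price for the points $q_0,2q_0,\ldots,2^hq_0$. All results are for $c\to\infty$ and $c/n\to0$, with the other parameters fixed and the code known to the adversary.

TABLE I: The optimal price (Theorem 10).

| Stragglers | Codes | Lower bound | Upper bound |
|---|---|---|---|
| $\gamma n$ adversarial, the rest random | all | $(1-\gamma)(1+h/2)$ | $1+h/2$ |
| all adversarial | conventional | $2^h$ | $2^h$ |
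| all adversarial, $2^hq_0=1/2$ | all | $\frac14\ln(h+2)$ | $1+h/2$ |

The first row is our main result. An arbitrarily small fraction of enduring stragglers makes the price logarithmic in the range of stopping points, and the constant is exact as $\gamma\to0$. The second row shows that conventional codes are exponentially worse than codes that mix the coordinates of gradients. The third row shows that the price is unbounded in the fully adversarial model too, but we do not determine its order there.

## II. Related Work

Sarmasarkar *et al.* [3] studied the recovery of exact partial sums for a given number $s$ of stragglers. Their general lower bound on the lost fraction, $\binom sc/\binom nc$, is exponentially small in $c$, and they attain it with long messages. Their bounds for one message assume $n$ partitions. Partial recovery also appears in [4]. Approximate GC measures the $\ell_2$ error instead [5]–[7], and Glasgow and Wootters [8] seek codes that are good for both random and adversarial stragglers. The worst-case lower bounds in [5], [9] silence the holders of some partitions and count those partitions. Our attack starts in the same way, but the difficulty is to show how many *other* partitions are lost with them.

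Coding across coordinates was introduced by Ye and Abbe [10]. Adaptive, nested, and block-coordinate codes [11]–[13] serve several straggler counts, but they recover the full gradient. We know of no earlier tradeoff between the partial recovery of one code at different stopping points.

The inequality that governs our tradeoff is that of priority encoding transmission [14] and symmetrical multilevel diversity coding [15]. The entropy chain in Theorem 8 is theirs, and related questions arise for gracefully degrading erasure codes [16]. In [14], [15], the receiver must recover prescribed data of size proportional to $n$. Our master needs just one sum, and may choose which. The core of our lower bound is that a code with low loss must nevertheless deliver a fixed subspace of dimension proportional to $n$.

Our construction uses expander checks [17] as a precode, as in Raptor codes [18], followed by a sparse generic code analyzed through matchings, as in [19]. Theorem 4 adapts the proof of Friedgut's junta theorem [20], and its use with Russo's formula in [21], to subspaces. Sharp thresholds were applied to erasure decoding in [22]. The count in Theorem 6 is in the spirit of those used for code sparsification [23].

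## III. Background: Partial Recovery

A code splits the dataset into $k$ equal partitions with gradients $g_1,\ldots,g_k\in\mathbb F^d$. Worker $i\in[n]$ stores at most $ck/n$ partitions. From their gradients it computes a message $M_i$ of at most $md$ field elements. We allow linear encoders over any field and arbitrary encoders over a finite field. A code is *conventional* if $m=1$ and $M_i=\sum_\omega B_{i\omega}g_\omega$ for a scalar matrix $B$, as in [1], [2].

For $W\subseteq[n]$, let $V(W)$ be the subspace of all $x\in\mathbb F^k$ such that $\sum_\omega x_\omega g_\omega$ is a function of $M_W=(M_i)_{i\in W}$. The *loss* is
$$\ell(W)=\min\{1-|I|/k:\ \mathbf 1_I\in V(W)\}.$$
It does not increase when $W$ grows. For $\gamma>0$ and $0<q\le1-\gamma$, let
$$\epsilon(\gamma,q)=\max_{|S|\le\gamma n}\mathbb E\,\ell(W),$$
where $S$ is the set of enduring stragglers and $W$ is a uniformly random $\lceil qn\rceil$-subset of $[n]\setminus S$. In particular, $\epsilon(1-q,q)$ is the worst loss over all sets of $\lceil qn\rceil$ workers.

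We study sequences of codes with $n\to\infty$, $c\to\infty$, and $c/n\to0$. The numbers $m,\gamma,q$ are fixed, while $k$, $d$, and $\mathbb F$ may vary freely. The *resolution* of such a sequence is
$$R(\gamma,q)=\liminf_{n\to\infty}\frac{\lambda_\gamma}{c\,\epsilon(\gamma,q)},\qquad \lambda_\gamma=\ln\frac1{1-\gamma}.$$
To interpret it, note that $\gamma n$ stragglers suffice to silence all holders of about $\lambda_\gamma n/c$ partitions. Resolution $R$ means that each of these costs a $1/(Rn)$ fraction of the data. The benchmark (1) corresponds to $R=mq$.

## IV. Layered Gradient Coding

### A. Intuition and a Special Case

Consider two stopping points $q$ and $2q$, with $m=1$. We arrange about $2qn/3$ pairs of partitions. Two thirds of each message encode the sums of the pairs, which $qn$ workers can deliver. The last third encodes one gradient of each pair, which $2qn$ workers can deliver.

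However, a worker that evaluates the sum of a pair must store both partitions. Hence the same $c$ stragglers remove both, and the finer layer gains nothing. Dividing the storage between two independent codes would instead reduce the replication of each.

We resolve this with parity checks, formed separately over the first members and over the second members of the pairs. The two kinds of checks go to independently chosen workers, yet they add up to checks on the pair sums. There are few checks, but each partition takes part in many. Thus the checks take almost all of the storage and almost none of the communication.

### B. Generalization

Let $0<q_1<\cdots<q_L<1$ and $0=\rho_0<\rho_1<\cdots<\rho_L$, where $\rho_j/\rho_{j-1}$ is an integer for $j\ge2$. Put $m_j=(\rho_j-\rho_{j-1})/q_j$, and assume
$$\sum_{j=1}^L\frac{\rho_j-\rho_{j-1}}{q_j}\le m. \tag{2}$$
Fix a small $\delta>0$, and take $d$ so large that $\lfloor m_jd\rfloor\ge(1-\delta/2)m_jd$ for all $j$.

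**Partitions.** There are $k_0=\lfloor(1-2\delta)\rho_1n\rfloor$ groups of $\Lambda=\rho_L/\rho_1$ partitions, indexed by $(u,\sigma)\in[k_0]\times[\Lambda]$. Let $\Pi_j$ divide $[\Lambda]$ into $\rho_j/\rho_1$ equal intervals. For an interval $\pi$, write $g_{u,\pi}=\sum_{\sigma\in\pi}g_{u,\sigma}$.

**Checks.** Join each group to $\Delta=\lceil2/\delta\rceil$ checks. We require at most $\delta k_0/\Lambda$ checks, all of bounded degree. We also require that, for some constant $\alpha_0>0$, every set $P$ of at most $\alpha_0k_0$ groups has at least $(1-\delta)\Delta|P|$ neighbors.

Such expanders are standard. If neighbors are chosen at random among half the allowed number of checks, some set of size $s$ fails with probability at most $(O(s/k_0))^s$. These probabilities sum to less than one when $\alpha_0$ is small. Splitting checks of large degree then bounds the degrees. By counting edges, at least $(1-2\delta)\Delta|P|$ checks have exactly one neighbor in $P$.

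**Packets.** Each group $u$ has a *data packet* with $L$ layers. Layer 1 is $g_{u,[\Lambda]}$. Layer $j\ge2$ lists $g_{u,\pi}$ for $\pi\in\Pi_j$, omitting one $\pi$ inside each interval of $\Pi_{j-1}$. The first $j$ layers therefore determine $g_{u,\pi}$ for all $\pi\in\Pi_j$.

Each check $v$ and each $\sigma\in[\Lambda]$ have a *check packet* $\sum_{u\sim v}g_{u,\sigma}$, which belongs to layer 1. Every partition is used by $\Delta+1$ packets. In total, layer $j$ contains at most $(1-\delta)m_jq_jn$ vectors of length $d$.

**Workers.** Give each packet to each worker independently with probability
$$\theta=\frac{(1-\delta)c}{(\Delta+1)n}.$$
A worker stores the partitions used by its packets. For each $j$, it uploads $\lfloor m_jd\rfloor$ linear combinations of the scalars in layer $j$ of its packets, with generic real coefficients.

The load of a worker is at most a sum of independent bounded terms with mean $(1-\delta)ck/n\to\infty$. With high probability, only $o(n)$ workers exceed $ck/n$, and we remove all packets from those workers. Let $N(E)$ be the set of workers holding a packet of $E$. With high probability,
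$$|N(E)|\ge(1-e^{-\theta|E|})n-o(n)\quad\text{for all sets }E\text{ of packets}. \tag{3}$$
Indeed, for fixed $C$ there are $e^{o(n)}$ sets with $|E|\le C/\theta$, and Hoeffding's inequality applies to each. Larger sets follow by monotonicity, letting $C$ grow slowly. We fix an assignment satisfying (3).

### C. Decoding

Alg. 1 is used when at least $q_jn$ workers have responded. We call a check $v$ *usable* for $\pi$ if none of the packets $(v,\sigma)$ with $\sigma\in\pi$ lies in the set $E$ of Line 2. The sum of these packets is $\sum_{u\sim v}g_{u,\pi}$.

**Algorithm 1** The Decode() function at level $j$.

1. Solve the received linear systems of layers $1,\ldots,j$.
2. Let $E$ be the set of packets with an undetermined entry in these layers.
3. For each $\pi\in\Pi_j$, read $g_{u,\pi}$ from every data packet outside $E$.
4. While a check usable for some $\pi$ has exactly one neighbor $u$ with $g_{u,\pi}$ unknown, find $g_{u,\pi}$ by subtraction.
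5. Return the sum of all known $g_{u,\pi}$.

**Theorem 1.** *Fix $0<\gamma\le1-q_j$ and $\zeta>0$. Let $|S|\le\gamma n$, and let $W$ be a random $\lceil q_jn\rceil$-subset of $[n]\setminus S$. Then $\theta|E|\le\lambda_\gamma+\zeta$ with probability $1-e^{-\Omega(n)}$, uniformly in $S$.*

*Proof.* Consider a layer $i\le j$. Let $s_i(F)$ be the number of scalars in layer $i$ of a set $F$ of packets. Choose $F=E_i$ to maximize
$$s_i(F)-\lfloor m_id\rfloor\,|N(F)\cap W|.$$
By maximality, every $F$ disjoint from $E_i$ satisfies $s_i(F)\le\lfloor m_id\rfloor\,|(N(F)\setminus N(E_i))\cap W|$. Hall's theorem matches the scalars outside $E_i$ to distinct equations sent by $W\setminus N(E_i)$. These equations do not involve $E_i$ and their coefficients are generic, so they determine those scalars. Hence $E\subseteq E^*=E_1\cup\cdots\cup E_j$.

Since the maximum is nonnegative,
$$\lfloor m_id\rfloor\,|N(E_i)\cap W|\le s_i(E_i)\le(1-\delta)m_iq_ind.$$
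At least $\delta q_in/2$ workers of $W$ are therefore outside $N(E_i)$, and (3) gives $|E_i|=O(n/c)$. The first inequality now yields $|N(E^*)\cap W|=O(n/c)=o(n)$.

Fix $\zeta'>0$. If $|N(F)\setminus S|\ge\zeta'n$, then $|N(F)\cap W|\ge q_j\zeta'n/2$ except with probability $e^{-\Omega(n)}$. There are only $e^{o(n)}$ sets $F$ of size $O(n/c)$. Thus, with probability $1-e^{-\Omega(n)}$, we have $|N(E^*)|\le(\gamma+\zeta')n$. For small $\zeta'$, the claim follows from (3). □

**Theorem 2.** *Let $q_j$ and $\rho_j$ be as in Sec. IV-B, with integer ratios $\rho_j/\rho_{j-1}$ and satisfying (2). There is one sequence of linear codes with $R(\gamma,q)\ge\rho_j$ for all $j$, all $q\ge q_j$, and all $0<\gamma\le1-q$. If $L=m=1$ and $\rho_1=q_1$, the codes can be conventional.*

*Proof.* It suffices to take $q=q_j$. Let $P_\pi$ be the set of groups whose $g_{u,\pi}$ remains unknown in Alg. 1. Since $|P_\pi|\le|E|=o(n)$, at least $(1-2\delta)\Delta|P_\pi|$ checks have exactly one neighbor in $P_\pi$. None of them is usable for $\pi$, so each contributes a packet $(v,\sigma)\in E$ with $\sigma\in\pi$. Different intervals contribute different packets. Therefore
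$$\ell(W)\le\frac{\sum_{\pi\in\Pi_j}|P_\pi|}{k_0\rho_j/\rho_1}\le\frac{|E|}{(1-2\delta)\Delta\,k_0\rho_j/\rho_1}.$$
As $e^{-\Omega(n)}=o(1/c)$, Theorem 1 gives $\limsup c\,\epsilon(\gamma,q_j)\le(1+O(\delta))\lambda_\gamma/\rho_j$.

Let $\delta\to0$ slowly with $n$. This gives the claim for a countable dense set of values $\gamma$ that includes every $1-q_j$. Monotonicity of $\epsilon$ in $\gamma$ gives the rest.

For the last statement, omit the checks, set $\Delta=0$, and apply the code for $d=1$ to every coordinate. Then $\ell(W)\le|E|/k_0$, and the same calculation applies. □

## V. The Structure of Codes with Low Loss

We now turn to arbitrary codes. For a set $T$ of partitions, let $N(T)$ be the set of workers storing at least one of them. The *degree* of a partition is the number of workers storing it. From now on we use only that the average degree is at most $c$.

Let $H$ denote rank divided by $d$ for a linear code. For a nonlinear code, let $H$ denote entropy divided by $d\log|\mathbb F|$, with independent uniform gradients. Both obey the Shannon inequalities, and $H(M_i)\le m$. We identify a subspace $U\subseteq\mathbb F^k$ with the corresponding combinations of gradients, so that $H(U)=\dim U$. In particular, $\dim V([n])\le mn$.

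Put $V^+(W)=V(W)+\langle\mathbf 1\rangle$. This space contains the indicator of the set lost by any decoder for $W$. The *weight* of a vector is the size of its support, and a vector *covers* every subset of its support.

### A. Reducing the Number of Partitions

**Theorem 3.** *For $0<\delta<1/4$, there is an integer $K_0=K_0(\delta,m)$ with the following property. Every code can be replaced by one with between $K_0n/2$ and $K_0n$ partitions and the same message length, such that the average degree bound and every $\ell(W)$ grow by a factor of at most $\frac{1+\delta}{1-2\delta}$. Conventional codes remain conventional.*

*Proof.* Let $\mathcal S$ consist of all unions of supports of vectors in $V^+([n])$. If $\mathcal S$ shatters a set $Z$, then each $\omega\in Z$ has a vector that is nonzero at $\omega$ and zero on the rest of $Z$. Hence $\mathcal S$ has VC dimension at most $mn+1$.

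Sample $K_0n$ partitions independently from the uniform distribution $\mu$, and let $\hat\mu$ be the empirical distribution. For large $K_0$, the Vapnik–Chervonenkis theorem [24] gives $|\hat\mu-\mu|\le\delta^2$ on all of $\mathcal S$ with probability greater than $1/(1+\delta)$. The average degree of the sample exceeds $(1+\delta)c$ with probability at most $1/(1+\delta)$. Fix a sample that satisfies both bounds.

Let $F^*\in\mathcal S$ maximize $\hat\mu(F)-(1+\delta)\mu(F)$. The maximum is nonnegative, so $\mu(F^*)\le\delta$ and $\hat\mu(F^*)\le2\delta$. Comparing $F^*$ with $F\cup F^*$ gives
$$\hat\mu(F\setminus F^*)\le(1+\delta)\mu(F)\quad\text{for all }F\in\mathcal S.$$

The new partitions are the samples outside $F^*$. To encode them, run the old code with $g_\omega$ equal to the sum of the new gradients sampled at $\omega$, or zero if there are none. A decoder that lost $F$ now loses only the samples in $F\setminus F^*$, and $F\in\mathcal S$. □

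### B. Reliably Decoded Subspaces

Write $X_p$ for a random subset of a ground set that contains each element independently with probability $p$. We use $W_p$ for random sets of workers and $Y_p$ for random sets of partitions. Let $\mathbb F^Y$ be the space of vectors supported on $Y$, and define
$$U(p,\eta)=\operatorname{span}\{x:\ \Pr[x\in V^+(W_p)+\mathbb F^{Y_\eta}]\ge1-\eta\}.$$
Its generators can almost always be decoded from $W_p$ once the full sum and a few random gradients are revealed. The space $U=U(p,\eta)$ is deterministic and grows with $p$. Taking a basis among its generators shows that
$$\mathbb E\,[\dim U-\dim(U\cap V(W_p))]\le2\eta k+1. \tag{4}$$

Our aim is to prove that $U$ is large. The first step shows that removing a bounded number of elements confines an increasing random subspace to its reliable part.

**Theorem 4.** *Fix $b\ge1$, $0<p<p'<1$, and $\xi>0$. Let $\Phi$ be an increasing map from the subsets of a finite set to the subspaces of $\mathbb F^b$. There are a subspace $\Phi^*$ and a set $J$, of size bounded in terms of $b,p,p',\xi$ alone, such that*
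$$\Pr[\Phi(X_p\setminus J)\subseteq\Phi^*]\ge1-\xi,\qquad\Pr[\Phi^*\subseteq\Phi(X_{p'})]\ge1-\xi.$$

*Proof.* For $X=X_r$, let $I_e=\Pr[\Phi(X\cup\{e\})\ne\Phi(X\setminus\{e\})]$. Each such change increases the dimension, so Russo's formula gives $\sum_eI_e\le\frac{d}{dr}\mathbb E\dim\Phi(X_r)$. We can therefore fix $r\in[p,p']$ with $\sum_eI_e\le I:=b/(p'-p)$.

Let $f$ range over the indicators of the possible values of $\Phi$, and expand each in the $r$-biased Fourier basis. The differences $\partial_ef=f(X\cup\{e\})-f(X\setminus\{e\})$ take values in $\{0,\pm1\}$, and $\sum_f\|\partial_ef\|_2^2=2I_e$. Since $\sum_{A\ni e}\hat f(A)^2=r(1-r)\|\partial_ef\|_2^2$, the total Fourier weight above degree $s$ is at most $I/s$.

Hypercontractivity [25, Ch. 10] gives $C_0=C_0(p,p')$ such that $\|y\|_4\le C_0^s\|y\|_2$ for every function $y$ of degree at most $s$. By Hölder's inequality, the part of any $y$ of degree at most $s$ then has 2-norm at most $C_0^s\|y\|_{4/3}$. Hence
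$$\sum_f\ \sum_{A\ni e,\,|A|\le s}\hat f(A)^2\le C_0^{2s}\sum_f\|\partial_ef\|_2^3\le C_0^{2s}(2I_e)^{3/2}.$$
Put $J=\{e:I_e\ge\tau\}$, so that $|J|\le I/\tau$. The total weight on sets $A\not\subseteq J$ is at most $I/s+3C_0^{2s}I\sqrt\tau$. Choose $s$ and then $\tau$ to make this at most $\zeta^2$, where $\zeta=\xi/(b+2)$.

With $z=X\cap J$, that weight equals
$$\sum_f\mathbb E\operatorname{Var}(f\mid z)=\mathbb E\Big[1-\sum_f\mathbb E[f\mid z]^2\Big]\ge\mathbb E\Big[1-\max_f\mathbb E[f\mid z]\Big].$$
Call $z$ *decisive* if some value $\Phi_z$ has conditional probability at least $1-\zeta$. By Markov's inequality, $z$ is decisive with probability at least $1-\zeta$. Let $\Phi^*$ be the intersection of $\Phi_z$ over all decisive $z$. Then $\Phi^*\subseteq\Phi(X_r)$ with probability at least $1-2\zeta$.

For each decisive $z$, we have $\Phi(X_r\setminus J)\subseteq\Phi(z\cup(X_r\setminus J))=\Phi_z$ with probability at least $1-\zeta$. At most $b$ of the spaces $\Phi_z$ already intersect in $\Phi^*$. Thus $\Phi(X_r\setminus J)\subseteq\Phi^*$ with probability at least $1-b\zeta$. Monotonicity transfers the two bounds to $p'$ and $p$. □

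Given $U(p',\eta)$, let $b_\omega$ be the least weight of a vector in it that is nonzero at $\omega$, or $\infty$ if there is none. For a subspace $V\subseteq\mathbb F^k$, let
$$\psi_\omega(V,\nu)=\Pr[\exists x\in V:\ \omega\in\operatorname{supp}x\subseteq Y_\nu\cup\{\omega\}].$$
A single vector of weight $b$ covering $\omega$ gives $\psi_\omega\ge\nu^{b-1}$. We show next that a few stragglers make $\psi_\omega$ much smaller than this, unless such a vector lies in $U(p',\eta)$.

**Theorem 5.** *Fix $0<p<p'<1$, $\eta,\xi\in(0,1)$, and an integer $b\ge0$. There are constants $C$, $D$, and $\nu_0\in(0,1)$, independent of the code, for which the following holds. If $b_\omega>b$, there is a set $S_\omega$ of at most $D$ workers such that, with probability at least $1-\xi$ over $W_p$,*
$$\psi_\omega\big(V^+(W_p\setminus S_\omega),\nu\big)\le C\nu^b\quad\text{for all }\nu\in\{\nu_0,\nu_0^2,\ldots\}. \tag{5}$$

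*Proof.* Choose an integer $s$ with $(p')^s\le\eta$, and put $\nu_0=p^s$. For $Z\ni\omega$, let $\mathcal A_Z(W,Y)$ be the event that some $x\in V^+(W)$ has $\omega\in\operatorname{supp}x\subseteq Z\cup Y$.

Suppose that $|Z|\le b$. Take a ground set with one element for each worker and $s$ elements for each partition. A subset $X$ specifies a set $W$ of workers, and the set $Y$ of partitions whose $s$ elements are all in $X$. Apply Theorem 4, with any error $\xi'\le\eta$, to
$$\Phi(X)=\{x|_Z:\ x\in V^+(W),\ \operatorname{supp}x\subseteq Z\cup Y\}\subseteq\mathbb F^Z.$$
Since $\Phi(X)\subseteq V^+(W)+\mathbb F^Y$, we get $\Phi^*\subseteq U(p',\eta)$. As $|Z|<b_\omega$, every vector of $\Phi^*$ vanishes at $\omega$. Let $S_Z$ and $Q_Z$ be the workers and the partitions that have an element in $J$. Their sizes are bounded, and
$$\Pr[\mathcal A_Z(W_p\setminus S_Z,\ Y_{\nu_0}\setminus Q_Z)]\le\xi'. \tag{6}$$

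We prove the following by induction on $j=0,\ldots,b$. For every $\xi>0$ and every $Z\ni\omega$ with $|Z|=b+1-j$, there is a set $S$ of bounded size such that, with probability at least $1-\xi$ over $W_p$,
$$\Pr\nolimits_Y[\mathcal A_Z(W_p\setminus S,Y_\nu)]\le C_j\nu^j\quad\text{for all }\nu=\nu_0^i.$$
Here $C_j$ and the bound on $|S|$ do not depend on $Z$. The case $j=0$ is trivial, and the case $j=b$ is the theorem.

For $j\ge1$, use (6) with $\xi'=\min(\eta,\xi\nu_0^b/2)$. With probability at least $1-\xi/2$ over $W_p$, the event in (6) has conditional probability at most $\nu_0^b$. The event is increasing in $Y$, and $Y_{\nu_0^i}$ is the intersection of $i$ independent copies of $Y_{\nu_0}$. Its conditional probability at $\nu=\nu_0^i$ is therefore at most $\nu^b$.

Apply the induction hypothesis to $Z\cup\{\omega'\}$ for every $\omega'\in Q_Z\setminus Z$, with errors summing to at most $\xi/2$. Let $S$ be the union of $S_Z$ and the resulting sets. A witness for $\mathcal A_Z$ either vanishes on $Q_Z\setminus Z$ or is nonzero at some $\omega'$ in it. In the first case, the event in (6) holds. In the second, $\omega'\in Y_\nu$ and $\mathcal A_{Z\cup\{\omega'\}}$ holds, and these two events are independent. The total probability is at most $\nu^b+|Q_Z|\,\nu\,C_{j-1}\nu^{j-1}=O(\nu^j)$. □

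### C. From One Sum to Many

A decoder provides only one vector, which covers many silenced partitions at once. The next theorem turns this into a statement about individual partitions.

**Theorem 6.** *Fix $A,\alpha,\psi>0$ and $\nu\in(0,1)$. Consider a sequence of subspaces $V\subseteq\mathbb F^k$, sets $G\subseteq[k]$ with $|G|=\Theta(k)$, and integers $t\to\infty$ with $t=o(k)$. Suppose that $\psi_\omega(V,\nu)\le\psi$ for all $\omega\in G$, and that at least an $\alpha$ fraction of the $t$-subsets of $G$ are covered by vectors of $V$ of weight at most $At$. Then $\nu^{A-1}\le2eA\psi$.*

*Proof.* Put $z=\lfloor At\rfloor$. We first show that, in any space of dimension $r$, vectors of weight at most $z$ cover at most
$$\binom{r+t}{t}\binom zt \tag{7}$$
sets of size $t$.

Order the coordinates. Call $T$ *initial* if it consists of the first $t$ elements of some support. To encode an initial $T$, scan the coordinates while maintaining the subspace of vectors that vanish at all earlier coordinates outside $T$. If this subspace vanishes at the current coordinate, that coordinate is not in $T$. Otherwise, record whether it is in $T$, and stop after $t$ positive answers. Every negative answer lowers the dimension, so there are at most $\binom{r+t}t$ records, and each determines $T$. In a random order, every covered set is initial with probability at least $1/\binom zt$. This proves (7).

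Now let $V_Y$ be the space of vectors of $V$ supported on $Y=Y_\nu$, and let $r(Y)$ be the dimension of its projection to $G$. A coordinate $\omega$ is covered by $V_Y$ with probability $\nu\psi_\omega(V,\nu)$, so $\mathbb E\,r(Y)\le\nu\psi|G|$. Changing one element of $Y$ changes $r(Y)$ by at most one. By the bounded differences inequality, $r(Y)\le2\nu\psi|G|$ except with probability $e^{-\Omega(k)}$.

A given vector of weight at most $At$ lies in $V_Y$ with probability at least $\nu^{At}$. We apply (7) to the projection of $V_Y$, divide by $\binom{|G|}t$, and take expectations. This gives
$$\alpha\nu^{At}\le(2\nu\psi+o(1))^t(eA)^t+e^{-\Omega(k)}.$$
Taking $t$-th roots completes the proof. □

**Theorem 7.** *Fix $\gamma,p\in(0,1)$ and $\kappa>0$. Consider codes with $k/n\to K\in(0,\infty)$ such that $\mathbb E\,\ell(W_p\setminus S)\le\kappa/c$ whenever $|S|\le\gamma n$. Then, for all fixed $p'\in(p,1)$ and $\eta\in(0,1)$,*
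$$\dim U(p',\eta)\ge(\lambda_\gamma/\kappa-o(1))\,n.$$

*Proof.* Fix $\beta>0$, and put $A=\beta\kappa K/\lambda_\gamma$ and $b=\lfloor A\rfloor$. Call $\omega$ *exposed* if its degree is at most $\beta c$ and $b_\omega>b$. We claim that only $o(n)$ partitions are exposed. Suppose instead that $\Theta(n)$ are exposed along a subsequence.

Choose $A<A_1<A_2<b+1$. Then choose $\gamma'<\gamma$ and $0<\lambda'<\lambda_{\gamma'}$ with $\beta\kappa K/\lambda'<A_1$, and put $t=\lfloor\lambda'n/(\beta c)\rfloor$.

*The attack.* Let $G$ be any set of $\Theta(n)$ exposed partitions, let $S_0$ be any set of at most $(\gamma-\gamma')n$ workers, and let $T$ be a random $t$-subset of $G$. A worker storing $a$ members of $G$ avoids $T$ with probability at least $(1-a/(|G|-t))_+^t$. The average of $a$ is at most $\beta c|G|/n$. By convexity,
$$\mathbb E|N(T)|\le(1-e^{-\lambda'}+o(1))\,n.$$
Since $1-e^{-\lambda'}<\gamma'$, we have $|N(T)|\le\gamma'n$ with probability bounded away from zero.

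For such $T$, apply the hypothesis to $S=S_0\cup N(T)$. The expected number of lost partitions is at most $\kappa k/c=(\beta\kappa K/\lambda'+o(1))t$. With probability bounded away from zero, it is therefore at most $A_1t$. The lost set contains $T$, because no responding worker stores any of $T$.

Hence there is $\alpha>0$, independent of $G$ and $S_0$, with the following property for large $n$. With probability at least $2\alpha$ over $T$ and $W_p$, the set $T$ is covered by a vector of $V^+(W_p\setminus S_0)$ of weight at most $A_1t$.

*The contradiction.* Let $\zeta=1-A_1/A_2$, and apply Theorem 5 with $\xi=\zeta\alpha^2/4$. Take $G$ of linear size with $D|G|\le(\gamma-\gamma')n$, and take $S_0=\bigcup_{\omega\in G}S_\omega$. Let $G'$ be the set of $\omega\in G$ satisfying (5).

With probability at least $\alpha$ over $W_p$, the conditional probability that $T$ is covered as above is at least $\alpha$. With probability at least $1-\alpha/2$, we have $|G\setminus G'|\le\zeta\alpha|G|/2$. Fix $W_p$ with both properties, and put $t'=\lceil(1-\zeta)t\rceil$. By Markov's inequality, with probability at least $\alpha/2$ the set $T$ is covered and $|T\cap G'|\ge t'$.

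Given $|T\cap G'|\ge t'$, a random $t'$-subset of $T\cap G'$ is uniform among the $t'$-subsets of $G'$. Thus at least an $\alpha/2$ fraction of those subsets are covered with weight at most $A_1t\le A_2t'$. Theorem 6, applied to $V^+(W_p\setminus S_0)$ and $G'$, gives
$$\nu^{A_2-1}\le2eA_2C\nu^b\quad\text{for every }\nu=\nu_0^i.$$
This fails for large $i$, since $A_2-1<b$. The claim follows.

*The dimension.* For each $\omega$ with $b_\omega<\infty$, fix a vector of $U(p',\eta)$ of weight $b_\omega$ that covers it. In a random order, $\omega$ comes first in the support of its vector with probability $1/b_\omega$. The vectors for which this happens have distinct leading positions, so they are independent. Hence $\dim U(p',\eta)\ge\sum_\omega1/b_\omega$.

Fix $\delta>0$. Let $\beta_\omega$ be the least positive multiple of $\delta$ for which $\omega$ has degree at most $\beta_\omega c$. The average of $\beta_\omega$ is at most $1+\delta$. Apply the claim to the finitely many multiples of $\delta$ up to $1/\delta$. By convexity,
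$$\sum_\omega\frac1{b_\omega}\ge\frac{\lambda_\gamma}{\kappa K}\sum_\omega\Big(\frac1{\beta_\omega}-\delta\Big)-o(n)\ge\frac{\lambda_\gamma n}{\kappa}\Big(\frac1{1+\delta}-\delta\Big)-o(n).$$
Letting $\delta\to0$ proves the theorem. □

## VI. Tradeoffs between Stopping Points

### A. Arbitrary Codes

**Theorem 8.** *Let $\gamma>0$, $0<q_1<\cdots<q_L\le1-\gamma$, and $0=\rho_0<\rho_1\le\cdots\le\rho_L$. If a sequence of codes as in Sec. III has $R(\gamma,q_j)\ge\rho_j$ for all $j$, then*
$$\sum_{j=1}^L\frac{\rho_j-\rho_{j-1}}{q_j}\le\frac m{1-\gamma}.$$

*Proof.* Apply Theorem 3 with a small $\delta$, and pass to a subsequence on which $k/n$ converges. Fix $0<\gamma'<\gamma$ and numbers $q_j/(1-\gamma')<p_j<p'_j<1$, with $p'_j$ increasing in $j$.

If $|S|\le\gamma'n$, then $|W_{p_j}\setminus S|\ge\lceil q_jn\rceil$ except with probability $e^{-\Omega(n)}$. Given its size, this set is uniform in $[n]\setminus S$. Theorem 7 therefore applies with $\gamma'$ and $\kappa=(1+O(\delta))\lambda_\gamma/\rho_j$. The nested spaces $U_j=U(p'_j,\eta)$ have dimensions
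$$u_j\ge(1-O(\delta))\frac{\lambda_{\gamma'}}{\lambda_\gamma}\rho_jn-o(n). \tag{8}$$

Put $U_0=0$, $u_0=0$, and $F_j(p)=\mathbb E\,H(M_{W_p}\mid U_j)$. Its derivative $\sum_i\mathbb E\,H(M_i\mid M_{W_p\setminus\{i\}},U_j)$ is nonincreasing in $p$, and $F_j(0)=0$. Hence $F_j(p)/p$ is nonincreasing. By the chain rule and (4),
$$F_{j-1}(p'_j)-F_j(p'_j)=u_j-u_{j-1}-\mathbb E\,H(U_j\mid M_{W_{p'_j}},U_{j-1})\ge u_j-u_{j-1}-2\eta k-1.$$
Starting from $mn\ge F_0(p'_1)/p'_1$ and using these two facts alternately, we obtain
$$mn\ge\sum_{j=1}^L\frac{u_j-u_{j-1}-2\eta k-1}{p'_j}.$$
Every $u_j$ has a positive coefficient on the right, so we may substitute (8). Let $n\to\infty$, then $\eta\to0$, and then $\delta\to0$. Finally, let $p'_j\to q_j/(1-\gamma')$ and $\gamma'\to\gamma$. □

Theorems 2 and 8 show that, for resolutions with integer ratios, (2) is the exact condition for achievability as $\gamma\to0$. Other resolutions can be rounded down to powers of two, which loses a further factor of at most two.

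### B. Conventional Codes

A conventional code that works for every set of $q_0n$ workers can never exceed the resolution $q_0$, however long the master waits.

**Theorem 9.** *Let $0<q_0<1$. If a sequence of conventional codes has $R(1-q_0,q_0)>0$, then $R(\gamma,q)\le q_0$ for all $\gamma>0$ and $0<q\le1-\gamma$.*

*Proof.* Apply Theorem 3, and pass to a subsequence on which $k/n$ converges. For a conventional code, $V(W)$ is the span of the rows of $B$ indexed by $W$. We claim that $\operatorname{rank}B\le(q_0+o(1))n$.

Otherwise, along a subsequence there are $\lceil q'n\rceil$ independent rows, for some $q'>q_0$. Regard these workers as a code of their own, whose average degree is no larger. Choose $\gamma_1,p\in(0,1)$ with $p(1-\gamma_1)q'>q_0$, and fix $p'\in(p,1)$. Every set of $\lceil q_0n\rceil$ workers has loss $O(1/c)$, so Theorem 7 applies to the smaller code with $\gamma_1$. Its space $U=U(p',\eta)$ has dimension at least $(a-o(1))n$, where $a>0$ does not depend on $\eta$.

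Let $U'$ be the intersection of $U$ with the span of these rows. Each vector of $U'$ has unique coefficients on the rows. There is a set $J$ of $\dim U'$ rows whose coefficients determine the vector. A vector of $V(W)$ has zero coefficients outside $W$, so $\dim(U\cap V(W))\le|J\cap W|$. Thus $\mathbb E\dim(U\cap V(W_{p'}))\le p'\dim U$. By (4), we get $(1-p')\dim U\le2\eta k+1$, which is false for small $\eta$. This proves the claim.

Return to the code on all $n$ workers. By (4), each of its spaces $U(p,\eta)$ has dimension at most $(q_0+o(1))n+2\eta k$. If $R(\gamma,q)\ge\rho_1>0$, compare this with (8) and take the same limits as in Theorem 8. We obtain $\rho_1\le q_0$. □

### C. The Price of Arbitrary Ignorance

Let $q_j=2^jq_0<1$ for $j=0,\ldots,h$. The *price at $\gamma$* of a sequence of codes is $\max_jmq_j/R(\gamma,q_j)$. Its *worst-case price* is $\max_jmq_j/R(1-q_j,q_j)$.

**Theorem 10.** *In the setting of Sec. III:*

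1. *For $0<\gamma\le1-q_h$, the least price at $\gamma$ is between $(1-\gamma)(1+h/2)$ and $1+h/2$.*
2. *The least worst-case price of conventional codes is $2^h$.*
3. *The least worst-case price of all codes is at most $1+h/2$. If $q_h=1/2$, it is at least $\frac14\ln(h+2)$.*

*Proof.* For the resolutions $mq_j/\Gamma$, the left side of (2) equals $m(1+h/2)/\Gamma$. Theorems 2 and 8 give the first statement and the upper bound in the third.

By Theorem 9, conventional codes of finite worst-case price have $R(1-q_h,q_h)\le q_0$, so their price is at least $2^h$. The conventional codes of Theorem 2 attain this value.

Finally, let $q_h=1/2$ and let the worst-case price be $\Gamma$. The stopping points are $q=2^{-i}$ for $i=1,\ldots,h+1$. Since $\epsilon(1/2,q)\le\epsilon(1-q,q)$ and $\lambda_{1-q}=i\lambda_{1/2}$, we have $R(1/2,2^{-i})\ge m2^{-i}/(\Gamma i)$. Each of these bounds is at least twice the next. Theorem 8 gives $\frac m{2\Gamma}\sum_{i=1}^{h+1}\frac1i\le2m$, and hence $\Gamma\ge\frac14\ln(h+2)$. □

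Between consecutive stopping points, the benchmark changes by a factor of at most two. For fixed $\gamma$, the price of serving the whole interval $[q_0,1-\gamma]$ is therefore $\Theta(\log(1/q_0))$ as $q_0\to0$.

## VII. Conclusion

With a constant fraction of enduring stragglers, letting the master stop anywhere costs a factor logarithmic in the range of stopping points. Layered gradient coding attains this factor, with a constant that becomes optimal as the enduring fraction tends to zero. Under fully adversarial stragglers, it improves exponentially on the best conventional code. The optimal price for unrestricted codes in that model remains open, between orders $\log h$ and $h$. Our analysis is asymptotic and does not address small clusters or the numerical conditioning of the decoder.
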